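# A First-Order Proof of the Regret Bound for Adversarial Bandits with Multiple Plays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithm **Exp3.M** of Uchiya, Nakamura and Kudo [10] plays $k$ out of $K$ actions per time step against adversarial rewards. Their main theorem bounds its regret by $(e-1)\gamma G_{\text{max-}k}+(K/\gamma)\ln(K/k)$, where $\gamma$ is the exploration rate and $G_{\text{max-}k}$ is the reward of the best fixed action set. We give a shorter proof for the same algorithm. It has no second-order expansion and no variance term, and the only analytic inequality it uses is $1+a\le e^a$. The proof also replaces $e-1$ by $1$, which is the best possible absolute constant. The regret after $T$ steps with tuned $\gamma$ is then at most $2\sqrt{kTK\ln(K/k)}$.

**Keywords:** adversarial bandit problem, multiple plays, exponential weights, regret analysis

## 1 Introduction

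In a bandit problem, a player learns the value of an action only by trying it. Auer et al. [3] showed that the player can compete with the best fixed action even when an adversary assigns the rewards. Their algorithm **Exp3** mixes exponential weights with a little uniform exploration.

Many applications, such as filling the advertising slots of a page, require several actions at once. For this setting, Uchiya et al. [10] designed **Exp3.M**, which caps large weights so that no selection probability exceeds one. Their main theorem [10, Theorem 2] carries the regret bound of **Exp3** over to any number of plays. Like every analysis of this algorithm that we know, their proof expands the exponential to second order and then bounds the resulting quadratic term.

In this paper, we show that the quadratic term need not arise. Because of exploration, the probability of playing an uncapped action is at least $1-\gamma$ times the normalized weight that the action will have *after* the update. Up to this factor, **Exp3.M** therefore does as well as a player who sees each reward estimate in advance, and the regret of that player is bounded by a telescoping sum. This proves the theorem for all parameter values, with a smaller constant. We also show that the new constant cannot be lowered.

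## 2 Problem Setting

Let $1\le k\le K$ and $[K]=\{1,\dots,K\}$. An *assignment of rewards* fixes $x_i(t)\in[0,1]$ for each action $i\in[K]$ and each time step $t\in[T]$. At step $t$, the player picks a $k$-element set $S(t)\subseteq[K]$ and observes only the rewards of its members. The cumulative rewards of the player and of the best fixed set are

$$G=\sum_{t=1}^T\sum_{i\in S(t)}x_i(t),\qquad G_{\text{max-}k}=\max_{A\subseteq[K],\,|A|=k}\ \sum_{t=1}^T\sum_{i\in A}x_i(t).$$

The *regret* is $G_{\text{max-}k}-E[G]$, where the expectation is over the player's random choices.

## 3 Previous Works

Theorem 2 of [10] states that, for every $\gamma\in(0,1]$, every $T$ and every assignment of rewards,

$$G_{\text{max-}k}-E[G_{\mathbf{Exp3.M}}]\le(e-1)\gamma\,G_{\text{max-}k}+\frac K\gamma\ln\frac Kk.\tag{1}$$

Its proof follows [3] in estimating the total weight from both sides. The upper estimate uses $e^a\le1+a+(e-2)a^2$ for $a\le1$. The quadratic term is bounded by the total estimated reward of all $K$ actions, whose expectation is in turn compared with $G_{\text{max-}k}$. The rewards of capped actions are removed during the calculation and restored at the end. The extensions of **Exp3.M** by Zhou and Tomlin [12] and by Vural et al. [11] keep this second-order scheme.

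A second line of work projects the weights onto the convex hull of the action sets. It includes the slate algorithms of Kale et al. [8] and the mirror descent analysis of Audibert et al. [2], recently adapted to rewards with forced exploration by Cesa-Bianchi and Papini [4]. In particular, [2] obtains the bounds $\sqrt{2kTK\ln(K/k)}$ and $2\sqrt{2kTK}$. These results concern algorithms other than **Exp3.M**, and their proofs need both a projection inequality and a second-moment bound.

Our proof borrows two standard ideas. Comparison with a player who looks one step ahead is the "be the leader" method of Kalai and Vempala [7]. Telescoping a relative entropy is a usual way to analyze multiplicative weights; see Freund and Schapire [5].

The closest relative of our key inequality (2) is in Neu's analysis of implicit exploration [9]. There, a constant added to the denominator of an estimate allows an exponential to be bounded by a linear function. Neu uses this for concentration, and his regret proof retains the quadratic term. For $k=1$, we do not claim the improved constant as new: to our recollection, Audibert and Bubeck [1] obtain it from a second-order analysis. Our contribution is the observation that (2) makes second-order analysis unnecessary, for every $k$.

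## 4 First-Order Analysis of Exp3.M

Fig. 1 shows the algorithm of [10]. We have cleared the denominator $1-\gamma$ from its threshold equation, so that the equation also makes sense for $\gamma=1$.

> **Exp3.M**
>
> Parameter: $\gamma\in(0,1]$. Put $\eta=k\gamma/K$.
>
> Initialization: $w_i(1)=1$ for $i\in[K]$.
>
> For $t=1,\dots,T$:
>
> 1. Let $f_t(\alpha)=\eta+(1-\gamma)k\alpha\big/\sum_j\min\{w_j(t),\alpha\}$. If $f_t(\max_jw_j(t))\ge1$, choose $\alpha_t>0$ with $f_t(\alpha_t)=1$. Otherwise put $\alpha_t=\infty$.
> 2. Put $w_i'(t)=\min\{w_i(t),\alpha_t\}$ and $S_0(t)=\{i:w_i(t)\ge\alpha_t\}$.
> 3. Put $p_i(t)=\eta+(1-\gamma)k\,w_i'(t)\big/\sum_jw_j'(t)$.
> 4. Using **DepRound**, draw a $k$-element set $S(t)$ that contains each $i$ with probability $p_i(t)$.
> 5. Play $S(t)$. Put $\hat x_i(t)=x_i(t)/p_i(t)$ for $i\in S(t)$, and $\hat x_i(t)=0$ otherwise.
> 6. Put $w_i(t+1)=w_i(t)e^{\eta\hat x_i(t)}$ for $i\notin S_0(t)$, and $w_i(t+1)=w_i(t)$ otherwise.

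**Fig. 1.** Algorithm **Exp3.M** [10].

The threshold in Step 1 exists because $f_t$ is continuous and $f_t(\min_jw_j(t))=k/K\le1$. By construction, the $p_i(t)$ lie in $[\eta,1]$ and sum to $k$, so Step 4 can be carried out (see Sec. 6). The actions in $S_0(t)$ are called *capped*, and they have $p_i(t)=1$.

The following theorem implies (1), since each of its two terms is at most the corresponding term there.

**Theorem 1.** *For all $1\le k\le K$, $\gamma\in(0,1]$ and $T\ge1$, and for every assignment of rewards,*

$$G_{\text{max-}k}-E[G_{\mathbf{Exp3.M}}]\le\gamma\,G_{\text{max-}k}+(1-\gamma)\frac K\gamma\ln\frac Kk.$$

*Proof.* Let $A$ be a best fixed set, let $u$ be its indicator vector, and let $q_i(t)=k\,w_i(t)/\sum_jw_j(t)$. Both $u$ and $q(t)$ have coordinate sum $k$. Fix $t$, omit it from the notation, and mark values at time $t+1$ by a superscript $+$.

Let $i$ be uncapped. Capping cannot increase the total weight, so Step 3 gives $(1-\gamma)q_i\le p_i-\eta$. Step 6 decreases no weight and multiplies $w_i$ by at most $e^{\eta/p_i}$. Since $(1-a)e^a\le1$, it follows that

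$$(1-\gamma)\,q_i^+\le(p_i-\eta)\,e^{\eta/p_i}\le p_i.\tag{2}$$

Hence, with sums over all actions,

$$\begin{aligned}
\eta\sum_i\bigl((1-\gamma)u_i-p_i\bigr)\hat x_i
&\le(1-\gamma)\sum_i(u_i-q_i^+)\ln\frac{w_i^+}{w_i}&&\qquad(3)\\
&=(1-\gamma)\sum_i(u_i-q_i^+)\ln\frac{q_i^+}{q_i}&&\qquad(4)\\
&\le(1-\gamma)\sum_{i\in A}\ln\frac{q_i^+}{q_i}.&&\qquad(5)
\end{aligned}$$

Inequality (3) holds term by term. For uncapped $i$, it follows from (2) and $\ln(w_i^+/w_i)=\eta\hat x_i\ge0$. For capped $i$, the right term is zero, and the left term is nonpositive because $p_i=1$. In (4), normalization shifts all the logarithms by the same amount, and their coefficients sum to zero. Inequality (5) is the nonnegativity of relative entropy: $\sum_iq_i^+\ln(q_i^+/q_i)\ge\sum_i(q_i^+-q_i)=0$.

Now sum over $t$. On the left, $\sum_t\sum_ip_i(t)\hat x_i(t)=G_{\mathbf{Exp3.M}}$. The right side telescopes, with $q_i(1)=k/K$ and $\sum_{i\in A}\ln q_i(T+1)\le\sum_{i\in A}(q_i(T+1)-1)\le0$. Dividing by $\eta=k\gamma/K$ gives

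$$(1-\gamma)\sum_{t=1}^T\sum_{i\in A}\hat x_i(t)-G_{\mathbf{Exp3.M}}\le(1-\gamma)\frac K\gamma\ln\frac Kk.\tag{6}$$

By Steps 4 and 5, $E[\hat x_i(t)]=x_i(t)$. The double sum therefore has expectation $G_{\text{max-}k}$, and the theorem follows. □

Tuning $\gamma$ lowers the constant $2.63$ of [10, Corollary 1] to $2$. We may assume $k<K$, since otherwise the regret is zero.

**Corollary 1.** *Let $k<K$ and $\gamma=\min\{1,\sqrt{K\ln(K/k)/(kT)}\}$. For every assignment of rewards,*

$$G_{\text{max-}k}-E[G_{\mathbf{Exp3.M}}]\le2\sqrt{kTK\ln\frac Kk}.$$

*Proof.* If $\gamma<1$, use $G_{\text{max-}k}\le kT$ on the right side of Theorem 1. If $\gamma=1$, then $kT\le K\ln(K/k)$, and the regret is at most $kT\le\sqrt{kTK\ln(K/k)}$. □

*Remark 1.* Inequality (6) holds on every run and for every $k$-element set $A$. Thus Theorem 1 also covers rewards that depend on the player's earlier choices, with $G_{\text{max-}k}$ replaced by $\max_AE[\sum_t\sum_{i\in A}x_i(t)]$.

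## 5 A Lower Bound on the Regret of Exp3.M

The first term in Theorem 1 is the cost of exploration, and the algorithm can be made to pay nearly all of it.

**Proposition 1.** *For all $k$, $K$, $\gamma$ and $T$, there is an assignment of rewards with $G_{\text{max-}k}=kT$ and*

$$G_{\text{max-}k}-E[G_{\mathbf{Exp3.M}}]\ge\Bigl(1-\frac kK\Bigr)\gamma\,G_{\text{max-}k}.$$

*Proof.* At every step, give reward $1$ to the same $k$ actions and reward $0$ to the others. The regret is the expected number of plays of the $K-k$ actions with reward $0$. Since $p_i(t)\ge\eta$, this number is at least $T(K-k)\eta=(1-k/K)\gamma kT$. □

The second term in Theorem 1 does not depend on $T$. Taking $K/k$ large and then letting $T\to\infty$ shows that no absolute constant below $1$ can multiply $\gamma G_{\text{max-}k}$.

## 6 k-Combination Selection

The only property of **DepRound** that we used is the one stated in Step 4. The procedure and the following verification are due to Gandhi et al. [6], and we include them for completeness.

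Let $p\in[0,1]^K$ have coordinate sum $k$. If some $p_i$ is fractional, then so is another coordinate $p_j$. Put $a=\min\{1-p_i,p_j\}$ and $b=\min\{p_i,1-p_j\}$. Add $(a,-a)$ to $(p_i,p_j)$ with probability $b/(a+b)$, and add $(-b,b)$ otherwise. This move stays in $[0,1]^K$, preserves the sum, has mean zero, and makes at least one more coordinate integral. After at most $K$ moves, we have the indicator vector of a $k$-element set, and its expectation is the original $p$.

## 7 Concluding Remarks

We have proved the regret bound of **Exp3.M** by comparing its probabilities with its next weights. Apart from algebra and the unbiasedness of $\hat x_i(t)$, the proof consists of three applications of $1+a\le e^a$: in (2), in (5), and at the end of the telescoping sum. Table 1 compares it with the original proof.

**Table 1.** The two analyses of **Exp3.M**

| | Uchiya et al. [10] | This paper |
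|---|---|---|
| Quadratic bound on $e^a$, requiring $\eta\hat x_i\le1$ | needed | not needed |
| Bound on $\sum_ip_i\hat x_i^2$ | needed | not needed |
| Comparison of the total reward of all actions with $G_{\text{max-}k}$ | needed | not needed |
| Capped actions | removed, then restored | one sign check in (3) |
| Coefficient of $\gamma G_{\text{max-}k}$ | $e-1$ | $1$ (optimal) |
| Coefficient of $\sqrt{kTK\ln(K/k)}$ | $2.63$ | $2$ |

It would be interesting to know whether the same comparison shortens the high-probability analyses in [11, 12].
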